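# Implicit Regularization in Tensor Factorization Can Produce Nearly Maximal Tensor Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

When started near zero, gradient flow over a tensor factorization tends to learn components one at a time. This is commonly read as a bias towards low tensor rank. We show that in the worst case the bias guarantees almost nothing. For order $N$ tensors with binary modes, we construct a completion problem with a rank two solution on which gradient flow from infinitesimal Gaussian initialization converges to a tensor of rank $\Omega(2^N/(N^2\log N))$. This is within a factor $O(N\log N)$ of the largest rank possible. Exponential gaps also occur when entries are hidden at random, and when the ground truth is the parity function with labels in $\{0,1\}$. Even a fully observed tensor of rank at most $N+1$ can be learned with as many components as a generic tensor requires. Our constructions use error-correcting codes, and our analysis follows the unmodified flow to convergence.

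## 1 Introduction

Overparameterized models admit many solutions that fit their training data, and gradient-based optimization selects among them. For matrix factorization with small initialization, the selection is described, under suitable conditions, by a greedy low rank search (Li et al., 2021). Experiments by Razin & Cohen (2020) indicated a similar preference in tensor factorization, which corresponds to a neural network with multiplicative non-linearity.

Razin, Maman & Cohen (2021) initiated the theory of this preference. They showed that the norm of each component evolves at a rate proportional to its power $2-2/N$, where $N$ is the order of the tensor. This favors learning components sequentially. They also proved, under technical assumptions, that the flow initially tracks rank one tensors. On this basis they proposed tensor rank as the complexity measure that is implicitly minimized.

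It is natural to hope that their analysis extends to the end of training, and bounds the rank of the learned tensor in terms of the lowest rank consistent with the data. In this paper we rule out any such bound, apart from nearly trivial ones. The lower bounds hold for the squared and Huber losses, with high probability over Gaussian initialization, in the limit of vanishing initialization scale.

| Observed entries | Ground truth rank | Outcome |
|---|---|---|
| At least half | $\le 2$ | rank $\Omega(2^N/(N^2\log N))$ |
| Random, a constant fraction near one | $\le 2^{\gamma N}$ | rank $\ge 2^{(1-\gamma)N}$ |
| All | $\le N+1$ | $2^N/(N+1)$ components |
| At least half, labels in $\{0,1\}$ | $2$ | rank $2^{\Omega(N)}$, robustly |

Here modes have dimension two, and $\gamma>0$ is arbitrarily small. Incremental learning takes place in all of these examples. Each new component, however, fits a single entry, and the observed zeros around that entry keep it from fitting anything else. A tensor of very low rank can have exponentially many entries surrounded by zeros in this way, because the indicator of a high rate linear code has few Fourier coefficients.

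Section 2 sets up the model. Section 3 characterizes its dynamics on problems of this type, and Section 4 derives the lower bounds. Sections 5 and 6 discuss related work and conclude. Complete proofs appear in Appendix A.

## 2 Tensor Factorization

Let $N\ge3$ and $d\ge2$. Tensors are indexed by $I=(i_1,\dots,i_N)\in\{0,\dots,d-1\}^N$, and $\mathcal E_I$ has a one at $I$ and zeros elsewhere. Given a ground truth with entries $y_I$ and a set $\Omega$ of observed indices, we run gradient flow on
$$\phi=\frac1{|\Omega|}\sum_{I\in\Omega}\ell\big([\mathcal W_e]_I-y_I\big),\qquad \mathcal W_e=\sum_{r=1}^R \mathbf w_r^1\otimes\cdots\otimes\mathbf w_r^N .$$
The loss $\ell$ is either $z^2/2$, or the Huber loss with any transition point $\delta_h>0$. The latter equals $z^2/2$ for $|z|<\delta_h$ and $\delta_h(|z|-\delta_h/2)$ otherwise. We initialize at $\mathbf w_r^n(0)=\alpha\mathbf g_r^n$, where the $\mathbf g_r^n$ are independent standard Gaussian vectors, and send $\alpha\to0$ with everything else fixed.

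Rank means real tensor (CP) rank, and any width $R\ge d^{N-1}$ can express all tensors. For $d=2$, a generic complex tensor has rank $\lceil 2^N/(N+1)\rceil$ (Catalisano et al., 2011). Every real tensor has rank at most twice this number (Blekherman & Teitler, 2015).

Write $\mathcal C=\{I\in\Omega:y_I\ne0\}$.

**Definition 1.** The factorization *memorizes* if the following hold.

- For all sufficiently small $\alpha$, the weights converge as $t\to\infty$ to a point of zero loss.
- There are distinct indices $r(I)$, $I\in\mathcal C$, such that as $\alpha\to0$ the limit of component $r(I)$ tends to $y_I\mathcal E_I$, and the limits of all other components tend to zero.

In this case the learned tensor, denoted $\mathcal W_\infty(\alpha)$, tends to $\sum_{I\in\mathcal C}y_I\mathcal E_I$. In particular, it predicts zero on every unobserved entry.

## 3 Dynamical Characterization

In this section we give conditions for memorization. Distances between indices are Hamming distances, and indices at distance one are *neighbors*.

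**Definition 2.** A completion problem is *separated* if its labels are non-negative and there is an integer $h\ge0$ such that:

- each element of $\mathcal C$ has at most $h$ unobserved neighbors;
- distinct elements of $\mathcal C$ are at distance at least $2h+3$.

We view a component as an array $x=(x_{n,i})$, whose $n$'th row is its $n$'th weight vector, and put $x^J=\prod_n x_{n,j_n}$. Relative to an index $I$, the coordinates $a_n=x_{n,i_n}$ are *inner* and the others are *outer*. A component *blows up along $I$* if, in finite time, all inner coordinates tend to infinity in absolute value with positive product, while the outer ones stay bounded.

The following process describes components that are still of size $\alpha$. Let $\mu_I=\ell'(y_I)$ and $f_S(x)=\sum_{I\in S}\mu_Ix^I$.

**Definition 3.** The *race* starts with $S=\mathcal C$ and with component $r$ at $g_r=(\mathbf g_r^n)_n$. Every component evolves by $\dot x=\nabla f_S(x)$, and a stage ends at the first blow-up. The stage is *clean* if exactly one component blows up at that time, and it does so along some $I\in S$. That component and $I$ are then removed, and the other components continue from their current states. The race is clean if it consists of $|\mathcal C|$ clean stages.

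**Theorem 1.** *If the problem is separated and the race is clean, then the factorization memorizes.*

*Proof sketch (for proof see Subappendix A.3).* Small components follow the race on the time scale $\alpha^{2-N}$. Each winner grows until it fits its entry. Observed zeros damp its outer coordinates, and separation makes the forces on these coordinates negligible. After the last stage, the Łojasiewicz inequality controls the flow for all remaining time. ∎

We prove cleanness in two regimes. The first allows any code of distance three.

**Proposition 1.** *Suppose that the elements of $\mathcal C$ are at distance at least three from each other, with weights $\mu_1>\dots>\mu_m>0$, and that $R\ge m$. For almost every $g$ there is $\epsilon_0>0$ such that the race is clean whenever $\mu_{j+1}\le\epsilon_0\mu_j$ for all $j$.*

*Proof sketch (for proof see Subappendix A.4).* Each stage is a small perturbation of a flow driven by a single entry, and blow-up along that entry is stable. ∎

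In the second regime all weights are equal, and the random initialization separates the entries.

**Proposition 2.** *Fix $K\ge2$. Along a sequence $N\to\infty$, let $\mathcal C\subset\{0,1\}^N$ have minimum distance at least $N/4$ and size $e^{o(N)}$. Let all weights be equal, and let $2^{N-1}\le R\le K^N$. Then the race is clean with probability tending to one.*

*Proof sketch (for proof see Subappendix A.5).* Winners have exceptionally large products of inner coordinates. With high probability, no component is exceptional for two codewords, and no two relevant blow-up times are exponentially close. ∎

## 4 Limits of Implicit Tensor Rank Minimization

Let $d$ be a power of two, and identify $\{0,\dots,d-1\}$ with $\mathbb F_d$. For a linear code $Z\subset\mathbb F_d^N$ and $\epsilon\in(0,1)$, consider the ground truth
$$y_I=\epsilon^{\nu(I)}\,\mathbf 1[I\in Z],\qquad \nu(I)=1+\sum\nolimits_n i_nd^{\,n-1}\in\mathbb N. \tag{1}$$
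The indicator of $Z$ is the average of the $d^N/|Z|$ additive characters that are trivial on $Z$. Each character is a rank one tensor with entries $\pm1$. The factor $\epsilon^{\nu(I)}$ only rescales coordinates within each mode. Hence (1) has rank at most $d^N/|Z|$.

Our main result is the following, in which $c>0$ is an absolute constant.

**Theorem 2.** *Fix $p\in(0,1)$. In each setting below, and for every $R\ge d^{N-1}$, there is a completion problem with the stated properties. With probability at least $1-p$, the factorization memorizes and the rank bound holds for all sufficiently small $\alpha$.*

*(i) Let $d=2$. The ground truth has rank at most two, at least half of its entries are observed, and*
$$\operatorname{rank}\mathcal W_\infty(\alpha)\ge c\,2^N/(N^2\log N).$$

*(ii) Let $d=2$ and $\gamma\in(0,1)$. Let $q>0$ be a sufficiently small constant depending only on $\gamma$, and let $N$ be large in terms of $\gamma,q,p$. The ground truth has rank at most $2^{\gamma N}$, each entry is hidden independently with probability $q$, and*
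$$\operatorname{rank}\mathcal W_\infty(\alpha)\ge2^{(1-\gamma)N}.$$
*Here the probability is also over $\Omega$.*

*(iii) Let $d\ge N$ be a power of two. The ground truth has rank at most $d$, at most a $1/d$ fraction of its entries is hidden, and*
$$\operatorname{rank}\mathcal W_\infty(\alpha)\ge c\,d^{N-3}/(N\log N).$$

*Proof sketch (for proof see Subappendix A.6).* We apply Theorem 1 and Proposition 1 to (1). The learned tensor approximately reveals which entries of a large code were observed. Low rank tensors can encode only few such patterns. ∎

Part (iii) shows a polynomial gap at every fixed order $N\ge5$. The next result shows that the number of learned components can be far from the rank even when nothing is hidden.

**Theorem 3.** *Let $d=2$ and $N=2^k-1\ge3$. For every $R\ge2^N/(N+1)$ and $p\in(0,1)$, there is a fully observed tensor of rank at most $N+1$ with the following property. With probability at least $1-p$, the factorization memorizes it using exactly $2^N/(N+1)$ non-vanishing components.*

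*Proof sketch (for proof see Subappendix A.6).* Take $Z$ in (1) to be the Hamming code. ∎

These outcomes are not caused by poor choices of greedy steps. Suppose $\epsilon\le1/3$, and let $I$ carry the largest label in $S\subset\mathcal C$. For a component with unit rows and largest outer coordinate of modulus $z$,
$$\sum\nolimits_{J\in S}y_Jx^J\le y_I\big(\sqrt{1-z^2}+z^3/2\big)\le y_I .$$
So $y_I\mathcal E_I$ is a best rank one approximation of the residual.

The labels in (1) decay very rapidly, and our choice of $\epsilon$ depends on $R$ and $p$. An exponential gap remains without either feature.

**Theorem 4.** *Fix $K\ge2$ and $p\in(0,1)$. Let the ground truth be the rank two parity tensor $y_I=\frac12\big(1+(-1)^{i_1+\dots+i_N}\big)$ on $\{0,1\}^N$. There is $c'>0$ such that for all large $N$ one can choose $\Omega$, containing at least half of the entries, with the following property.*

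*For every $2^{N-1}\le R\le K^N$, the factorization memorizes with probability at least $1-p$. Every unobserved entry then has label one and limiting prediction zero. Moreover, $\mathcal W_0=\lim_{\alpha\to0}\mathcal W_\infty(\alpha)$ has rank $m\ge2^{c'N}$, and every tensor within Frobenius distance $\|\mathcal W_0\|/2$ of it has rank at least $3m/4$.*

*Proof sketch (for proof see Subappendix A.6).* We observe all odd words and a large distance code of even words, and apply Proposition 2. ∎

### 4.1 Relation to the Rank One Analysis

Our examples contain zero labels. They lie within the dynamical characterization of Razin et al. (2021), but outside the assumptions of their rank one theorem, and they contradict neither.

That paper also has a statement about reaching a solution, its Corollary 2. It concerns the Huber loss with $\delta_h<\min_{I\in\Omega}|y_I|$, and a sphere of radius $\rho<\min_{I\in\Omega}|y_I|-\delta_h$ around the origin. It assumes that all balanced rank one trajectories starting on this sphere converge to a common tensor. These are the one-component flows whose weight vectors have equal norms. We note that this hypothesis cannot be met.

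**Proposition 3.** *In this setting, the balanced rank one trajectories starting on the sphere have no common limit.*

*Proof.* On the ball of radius $\rho$ the loss is affine in $\mathcal W_e$, with gradient $-\mathcal G\neq0$. Let $\mathcal U=\otimes_n\mathbf u_n$ maximize $\lambda=\langle\mathcal G,\mathcal U\rangle>0$ over unit vectors. Contracting $\mathcal G$ with all of these vectors except $\mathbf u_n$ gives $\lambda\mathbf u_n$. Thus the balanced trajectory from $-\rho\,\mathcal U$ is $-\sigma(t)^N\mathcal U$ with $\dot\sigma=-\lambda\sigma^{N-1}$, and it converges to zero. A trajectory from $\rho\,\mathcal U$ starts with loss smaller than the loss at zero, so it cannot converge to zero. ∎

## 5 Related Work

Positive results beyond the first component have concerned orthogonal targets. Ge et al. (2021) analyze a modified gradient flow for orthogonally decomposable tensors, and give empirical evidence that non-orthogonal targets need not be learned greedily.

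Closest to our dynamical analysis is Yarotsky et al. (2026), who determine the vanishing initialization limit for fully observed diagonal tensors. The clock in Lemma 1 is their activation clock. Diagonal targets are the case in which all non-zero entries are at distance $N$, and there the number of learned components equals the rank. Our targets have exponentially many entries sharing coordinates, so their dynamics do not decouple. The idea of alternating slow growth of dormant units with fast fitting, which underlies the race, appears in Kunin et al. (2025).

On the negative side, Bai et al. (2024) show that matrix factorization need not minimize rank when the observations are disconnected. Stegeman & Comon (2010) show that subtracting a best rank one approximation can increase tensor rank. We are not aware of an earlier example in which gradient flow over a tensor factorization, from infinitesimal random initialization, reaches nearly maximal rank despite a solution of constant rank.

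Codes of distance three were used by Catalisano et al. (2002) to compute dimensions of secant varieties. Our counting argument follows the use of sign patterns for matrix rank by Alon et al. (1985).

## 6 Conclusion

Incremental learning of components is compatible with an almost complete failure to minimize tensor rank. A general guarantee must therefore assume more than a low rank solution and a large sample. Theorem 4 shows that bounded labels and a well-conditioned ground truth are not enough either, if the observed set is arbitrary.

Several cases remain open. Our lower bounds do not cover rank one ground truths or order three. The example with random observations is ill-conditioned, and we give no rate for how small $\alpha$ must be.

## A Deferred Proofs

### A.1 Notations

Let $\psi=\ell'$ and $W_J=\sum_rx_r^J$. After rescaling time by $|\Omega|$, gradient flow reads
$$\dot x_{r,n,i}=\sum_{J\in\Omega:\,j_n=i}\psi(y_J-W_J)\prod_{n'\ne n}x_{r,n',j_{n'}}. \tag{2}$$
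It exists for all time, since $\phi\ge0$ bounds the integral of the squared speed. The differences $\|\mathbf w_r^n\|^2-\|\mathbf w_r^{n'}\|^2$ are conserved (Razin et al., 2021, Lemma 1). Negating an even number of rows of a component is a symmetry of both (2) and the race.

### A.2 Useful Lemmas

We call $\dot a=\nabla\prod_na_n$ on $\mathbb R^N$ the *single entry flow*.

**Lemma 1.** *Suppose $|a_1(0)|<|a_n(0)|$ for all $n\ge2$. Arrange signs so that $a_n(0)>0$ for $n\ge2$, and put $b=a_1$. Under the single entry flow,*
$$\dot b=\Phi(b):=\prod_{n\ge2}\big(a_n(0)^2-a_1(0)^2+b^2\big)^{1/2}.$$
*All coordinates tend to infinity at the finite time $T(a(0))=\int_{b(0)}^\infty db/\Phi(b)$. The clock $T$ is homogeneous of degree $2-N$, and its level sets have measure zero.*

*Proof.* The differences $a_n^2-a_1^2$ are conserved, which gives the equation. The integral converges because $N\ge3$. Homogeneity follows by substitution, and implies that each ray meets a level set at most once. ∎

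**Lemma 2.** *Let the elements of $S$ be at distance at least three from each other, and let $I\in S$. Suppose that at time zero a component has inner coordinates $|a_n|\le B$ with product $P_0>0$. Suppose also that for some $\eta\in(0,B]$,*
$$\Delta:=\sum_{J\in S\setminus\{I\}}\frac{\mu_J}{\mu_I}\prod_{n:\,j_n\ne i_n}\frac{|x_{n,j_n}|+\eta}{|a_n|}\le\frac{\eta^2}{4B^2}.$$
*Then under $\dot x=\nabla f_S$ it blows up along $I$ within time $2B^2/(\mu_IP_0)$.*

*Proof.* Assume all $a_n>0$, and put $P=\prod_na_n$ and $u=\int_0^t\mu_IP$. Consider the maximal interval on which $a_n\ge a_n(0)$ for all $n$ and no outer coordinate has moved by more than $\eta$. On this interval $\sum_{J\ne I}\mu_J|x^J|\le\mu_IP/4$. Hence $\frac{d}{dt}a_n^2$ lies between $\frac32\mu_IP$ and $\frac52\mu_IP$. So the $a_n$ strictly increase, and
$$a_n^2\ge a_n(0)^2(1+u/B^2).$$

Each $J\ne I$ differs from $I$ in at least three modes. The speed of an outer coordinate is therefore at most $\eta^{-1}\Delta\,\mu_IP\,(1+u/B^2)^{-3/2}$. Its displacement is at most $2B^2\Delta/\eta\le\eta/2$, so the interval is the entire lifetime of the solution.

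This lifetime is at most
$$\int_0^\infty(\mu_IP_0)^{-1}(1+u/B^2)^{-3/2}\,du=2B^2/(\mu_IP_0).$$
At its end $u\to\infty$, since otherwise the solution would stay bounded. Thus all $a_n\to\infty$. ∎

**Lemma 3.** *Let $\mathcal C_0$ be a set of $M$ indices with $y_I>0$. Form $S$ by deleting each of them independently with probability $q\le1/2$. With probability at least $1-e^{-qM/2}$, every tensor sufficiently close to $\sum_{I\in S}y_I\mathcal E_I$ has rank at least*
$$c\,qM/\big(dN\log(N/q)\big),$$
*where $c>0$ is an absolute constant.*

*Proof.* Warren (1968) proved that $M$ real polynomials of degree at most $N$ in $v\le M$ variables attain at most $(4eNM/v)^v$ strict sign patterns. Let $k$ be the integer part of the displayed quantity. Apply this bound to the polynomials $W_I-y_I/2$, $I\in\mathcal C_0$, in the $v=dNk$ weights of a $k$-component factorization. (For $k=0$ there is one pattern.)

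Since $v/M\le cq/\log(N/q)$, the number of patterns is at most $e^{qM/2}$ when $c$ is small. A tensor close to $\sum_{I\in S}y_I\mathcal E_I$ has positive signs exactly on $S$ and negative signs on $\mathcal C_0\setminus S$. Each value of $S$ has probability at most $(1-q)^M\le e^{-qM}$, and a union bound finishes the proof. ∎

### A.3 Proof of Theorem 1

Let stage $l$ of the race end at time $\tau_l$, with component $r_l$ blowing up along $I_l$. Put $\tau_0=0$ and $m=|\mathcal C|$. Inner and outer coordinates of $x_{r_l}$ are taken relative to $I_l$. All limits are as $\alpha\to0$.

We prove by induction on $j$ that there are times $t_j$, with $\alpha^{N-2}t_j\to\tau_j$, at which:

- **(a)** for $r\notin\{r_1,\dots,r_j\}$, the array $x_r/\alpha$ converges to the state of component $r$ in the race at time $\tau_j$;
- **(b)** for $l\le j$, the outer coordinates of $x_{r_l}$ are $O(\alpha)$, and $x_{r_l}^{I_l}\to y_{I_l}$.

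For $j=0$ take $t_0=0$. Assume the claim for some $j<m$. Call $r_1,\dots,r_j$ *settled*, $r_{j+1}$ *rising*, and the other components *dormant*. A coordinate is *small* if it belongs to a dormant component, or is an outer coordinate of a settled or rising one.

Choose a constant $A$ with two properties. First, the outer coordinates of settled components are at most $(A-2)\alpha$ in modulus at $t_j$. Second, the other small coordinates are at most $A-2$ in modulus throughout stage $j+1$ of the race.

We work on the maximal interval starting at $t_j$ on which all small coordinates are at most $A\alpha$ in modulus and $t\le\alpha^{2-N}(\tau_{j+1}+1)$. Implicit constants, and the positive constants $c$, may depend on the problem, on $g$ and on $A$.

#### A.3.1 Inner Coordinates

By conservation, $a_n^2-a_{n'}^2=O(\alpha^2)$ within each settled or rising component. The loss does not increase, so observed entries of $\mathcal W_e$ are bounded. Consider the component with the largest inner coordinate. If that coordinate were large, this component would dominate its own entry and make it large. Hence all inner coordinates are $O(1)$. Consequently,
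$$W_{I_l}=x_{r_l}^{I_l}+O(\alpha^3)\quad(l\le j+1),\qquad W_J=O(\alpha)\quad\text{for all other }J. \tag{3}$$

For a settled or rising component with label $y$ and inner product $P=\prod_na_n$, Equation (2) gives
$$\dot P=\psi(y-P)\sum_n\prod_{n'\ne n}a_{n'}^2+O(\alpha). \tag{4}$$
The sum is at least $N|P|^{2-2/N}$. Thus every settled component keeps $P=y+o(1)$, and $|a_n|=y^{1/N}+o(1)$, uniformly on our interval.

#### A.3.2 Outer Coordinates of Settled Components

Let $\rho$ be $\alpha$ plus the largest modulus of an inner coordinate of the rising component. Put $\Theta(t)=\int_{t_j}^t\rho^{N-2}$.

Consider a settled component $r$ with index $I$. Call its outer coordinate $z=x_{r,n,i}$ *pinned* if the neighbor of $I$ with $n$'th index $i$ is observed. At most $h$ outer coordinates of each settled component are not pinned. Let $\zeta\le A\alpha$ be the largest modulus of a pinned coordinate of any settled component, or zero if there is none.

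For $J$ with $j_n=i$, let $p_J=\prod_{n'\ne n}x_{r,n',j_{n'}}$. This product has $\operatorname{dist}(I,J)-1$ outer factors. If $J\in\mathcal C$, it has at least $2h+2$ of them, so the term of $J$ in (2) is $O(\zeta^2)$. If $J\in\Omega\setminus\mathcal C$, then by (3) the loss is quadratic at $J$, and the term equals
$$-z\,p_J^2-\sum\nolimits_{s\ne r}x_s^Jp_J. \tag{5}$$
We bound the cross terms by the type of $s$.

- If $s$ is settled, the triangle inequality shows that $x_s^Jp_J$ has at least $2h+2$ outer factors. At most $2h$ of them are not pinned, so the term is $O(\zeta^2)$.
- If $s$ is rising, let $k=\operatorname{dist}(J,I_{j+1})$. Then $x_s^J=O(\alpha^k\rho^{N-k})$, and $p_J$ has at least $2-k$ outer factors. The term is $O(\alpha^2\rho^{N-2})$.
- If $s$ is dormant, the term is $O(\alpha^N)$, hence also $O(\alpha^2\rho^{N-2})$.

Therefore
$$\dot z=-\kappa(t)z+O(\zeta^2+\alpha^2\rho^{N-2}),$$
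where $\kappa\ge0$ always, and $\kappa\ge c$ if $z$ is pinned. As $\zeta=O(\alpha)$, the upper right derivative of $\zeta$ is at most $-c\zeta/2+O(\alpha^2\rho^{N-2})$. Integrating gives $\int_{t_j}^t\zeta=O(\alpha+\alpha^2\Theta)$. Using $\zeta^2\le A\alpha\zeta$, every outer coordinate of a settled component then satisfies
$$|z(t)|\le|z(t_j)|+O\big(\alpha^2(1+\Theta(t))\big). \tag{6}$$

#### A.3.3 The Rising Component

Fix a large constant $M$. Choose $\tau'\in(\tau_j,\tau_{j+1})$ at which, in the race, the inner coordinates of $r_{j+1}$ have moduli above $2M$ and positive product. By symmetry, assume that they are positive. From now on $a_n$, $P$ and $y$ refer to this component. Implicit constants do not depend on $M$ unless stated.

*First phase.* While $\rho=o(1)$, Subappendix A.3.1 shows that $\psi(y_J-W_J)$ is $\mu_J+o(1)$ for $J\in\{I_{j+1},\dots,I_m\}$, and $o(1)$ for all other observed $J$. Divide the rising and dormant components by $\alpha$, and multiply time by $\alpha^{N-2}$. They then solve the equations of the race with coefficients perturbed by $o(1)$. By (a) and continuous dependence, they converge uniformly to the race until time $t_j+\alpha^{2-N}(\tau'-\tau_j)$. This phase contributes to $\Theta$ a bounded amount, depending on $M$ and $\tau'$.

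*Second phase.* This lasts until $P$ first equals $y/2$. While all $a_n\ge M\alpha$, conservation gives $\rho/2\le a_n\le\rho$, provided $M$ is large. Hence
$$\dot a_n\ge c\rho^{N-1}-O(\alpha\rho^{N-2})\ge c\rho^{N-1}/2 .$$
So the $a_n$ keep increasing, and $dt\le(2/c)\rho^{1-N}d\rho$. The phase lasts $O((M\alpha)^{2-N})$ and adds $O(\log(1/\alpha))$ to $\Theta$. Dormant coordinates have speed $O(\alpha^{N-1})$, so they move by $O(\alpha M^{2-N})$.

Now let $z$ be an outer coordinate of the rising component, and consider the term in (2) of an index $J$ at distance $k$ from $I_{j+1}$. If $k\ge3$, it is $O(\alpha^2\rho^{N-3})$. If $k\in\{1,2\}$, then $J\notin\mathcal C$ and the term has the form (5), with $x_s^J=O(\alpha^{3-k})$ and $p_J=O(\alpha^{k-1}\rho^{N-k})$. Dropping the damping terms, we see that $|z|$ grows at rate at most $O(\alpha^2\rho^{N-3})$. Its total growth in this phase is
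$$O\Big(\alpha^2\int_{M\alpha}^\infty\rho^{-2}\,d\rho\Big)=O(\alpha/M).$$

*Third phase.* We wait a further time $\log(1/\alpha)$, and call the resulting time $t_{j+1}$. By (4), $P(t_{j+1})\to y$. This phase adds $O(\log(1/\alpha))$ to $\Theta$. By the rates just found, it increases the rising component's outer coordinates, and moves the dormant coordinates, by $o(\alpha)$.

Altogether $\Theta=O(\log(1/\alpha))$ for fixed $M$ and $\tau'$. By (6), settled outer coordinates grow by $o(\alpha)$. So all small coordinates stay below $(A-2+O(1/M)+o(1))\alpha$, and the last two phases take time $\alpha^{2-N}(O(M^{2-N})+o(1))$. For large $M$, neither constraint defining our interval becomes tight. The interval therefore contains all three phases, and (b) holds at $t_{j+1}$.

The definition of $t_{j+1}$ does not involve $M$ or $\tau'$. Letting $\alpha\to0$, and then $M\to\infty$ and $\tau'\to\tau_{j+1}$, gives (a) and $\alpha^{N-2}t_{j+1}\to\tau_{j+1}$. This completes the induction.

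#### A.3.4 Convergence

At time $t_m$, the weights are within $o(1)$ of one of finitely many configurations. In each of them, component $r_l$ has inner coordinates $\pm y_{I_l}^{1/N}$ with positive product, and all other coordinates vanish. These configurations have zero loss, and $\phi$ is a polynomial near each of them.

We use the standard stability argument (Absil & Kurdyka, 2006). By the Łojasiewicz inequality, $\|\nabla\phi\|\ge c\,\phi^\vartheta$ on a fixed ball around each configuration, for some $\vartheta\in(0,1)$. While the trajectory stays in that ball, its length after $t_m$ is $O(\phi(t_m)^{1-\vartheta})=o(1)$. So it never leaves, and it converges to a point within $o(1)$ of the configuration. The limit is a critical point, and the same inequality forces its loss to be zero. ∎

### A.4 Proof of Proposition 1

Let $I_j$ carry the weight $\mu_j$. Consider an idealized race whose $j$'th stage is driven by the single monomial $x^{I_j}$.

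We claim that, for almost every $g$, in each stage all remaining components satisfy the hypothesis of Lemma 1 up to reordering, and have distinct clocks. To see this, fix the sequence of earlier winners and their initial values. These determine the durations of the earlier stages. The state of any other component is then the image of its initial value under a fixed diffeomorphism between open sets. Preimages of null sets under this map are null. The claim follows from Lemma 1, Fubini's theorem, and a union over the finitely many sequences of winners.

Fix such a $g$, and any sequence of weights with $\max_j\mu_{j+1}/\mu_j\to0$. It suffices to show that the race is eventually clean along this sequence. Suppose inductively that stage $j$ starts with $S=\{I_j,\dots,I_m\}$, and with states converging to the idealized ones. After multiplying time by $\mu_j$, its vector field converges to the idealized field, uniformly on compact sets.

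For large $M$, choose a time at which the idealized winner has inner coordinates with moduli in $(M,2M)$ and positive product. The trajectories converge up to that time. Lemma 2 then applies with $\eta=1$ and $B=2M$, since $\Delta\to0$. The winner therefore blows up along $I_j$ within a further time $O(M^{2-N})$.

For large $M$, the other components stay bounded during this window, and move by $O(M^{2-N})$. So the stage is clean. Letting $M\to\infty$ shows that the states at its end converge to the idealized ones. ∎

### A.5 Proof of Proposition 2

Rescale time so that all weights equal one, and let $m=|\mathcal C|$. Passing to subsequences, we may assume that $R=e^{\beta N+o(N)}$ for some $\beta>0$.

Let $\xi$ be a standard Gaussian, and put $\Lambda(s)=\log\mathbb E|\xi|^s$. This function is strictly convex, and $s\Lambda'(s)-\Lambda(s)$ increases from $0$ to $\infty$ on $s\ge0$. Choose $s>0$ at which the latter equals $\beta$, and put $V=e^{N\Lambda'(s)}$. Then
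$$R\,V^{-s}e^{N\Lambda(s)}=e^{o(N)}. \tag{7}$$
Choose a constant $K_1$ with $\Pr(\|g_r\|^2>K_1N)\le e^{-N}/R$, and put $B^2=(K_1+1)N$.

Let $T_{r,I}$ be the clock of the inner coordinates of $g_r$ relative to $I$. Define $T_*$ by $\Pr(T_{r,I}\le T_*)=Nm/R$.

By Cramér's theorem, for each fixed $\omega>0$ the quantity $R\Pr(\prod_n|\xi_n|\ge e^{-\omega N}V)$ is exponentially large, where the $\xi_n$ are independent copies of $\xi$. The sign of the product is independent of the moduli. By Lemma 2, a vector with norm at most $B$ and product $P>0$ has clock at most $2B^2/P$. It follows that $T_*\le e^{o(N)}/V$. We use the time horizon
$$H=\max\{2T_*,1/V\}=e^{o(N)}/V.$$
Finally, let $Q^\eta_{r,I}=\prod_n(|g_{r,n,i_n}|+\eta)$, and call the pair $(r,I)$ *mobile* if $Q^{1/N}_{r,I}\ge1/(2N^2H)$.

#### A.5.1 Four Events of Probability Tending to One

**(E1)** *All $r$ satisfy $\|g_r\|^2\le K_1N$, and every $I\in\mathcal C$ has some $r$ with $T_{r,I}\le T_*$.*

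The probability of failure is at most $e^{-N}+me^{-Nm}$.

**(E2)** *For suitable constants $c_0,\eta\in(0,1)$, each $r$ has at most one $I\in\mathcal C$ with $Q^{3\eta}_{r,I}\ge e^{-c_0N}V$.*

For codewords at distance $k\ge N/4$, Markov's inequality applied to $(Q^{3\eta}_{r,I}Q^{3\eta}_{r,J})^{s/2}$ bounds the expected number of violating $r$ by
$$R\,(e^{-c_0N}V)^{-s}\,\big(\mathbb E(|\xi|+3\eta)^s\big)^{N-k}\big(\mathbb E(|\xi|+3\eta)^{s/2}\big)^{2k}.$$
At $c_0=\eta=0$, Equation (7) shows that this is $\exp\big(o(N)-k[\Lambda(s)-2\Lambda(s/2)]\big)$, and the bracket is positive. By continuity the bound stays exponentially small for small $c_0,\eta>0$. There are only $e^{o(N)}$ pairs of codewords.

**(E3)** *For every mobile pair, the ordered moduli $u_1<\dots<u_N$ of the initial inner coordinates satisfy*
$$G:=\prod_{n\ge2}\frac{u_n+1/N}{u_n-u_1}\le e^{c_0N/10}.$$

Apply Markov's inequality to $(Q^{1/N}_{r,I})^s$ and use (7). The expected number of violations is at most $e^{o(N)}\widetilde{\Pr}(G>e^{c_0N/10})$. Under $\widetilde{\Pr}$, the unordered moduli are independent with density proportional to $(u+1/N)^se^{-u^2/2}$. These densities are uniformly bounded.

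For fixed $v>0$, the probability $\widetilde{\Pr}(u_1>v)$ is exponentially small. For $u>w$ we have
$$\Big(\frac{u+1/N}{u-w}\Big)^{1/2}\le1+\Big(\frac{w+1/N}{u-w}\Big)^{1/2}.$$
Summing over the position of the minimum therefore gives
$$\widetilde{\mathbb E}\big[G^{1/2};\,u_1\le v\big]\le N\big(1+O(\sqrt{v+1/N})\big)^{N-1}.$$
For small $v$ and large $N$ this is at most $e^{c_0N/40}$. By Markov's inequality, $\widetilde{\Pr}(G>e^{c_0N/10})$ is exponentially small.

**(E4)** *Fix any $\gamma>0$, and let $\delta=e^{-\gamma N}$. If $r\ne r'$, $I,J\in\mathcal C$ and $T_{r,I}\le T_*$, then $T_{r',J}\notin[T_{r,I},(1+\delta)T_{r,I}]$.*

For $t\le T_*$, homogeneity gives $\{T\le(1+\delta)t\}=\lambda^{-1}\{T\le t\}$, where $\lambda=(1+\delta)^{1/(N-2)}$. On the ball of radius $B$, the Gaussian densities at $a$ and $\lambda a$ differ by a factor $e^{O(\delta)}$. A change of variables yields
$$\Pr\big(t\le T\le(1+\delta)t\big)\le\big(O(\delta)Nm+e^{-N}\big)/R.$$
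Different components are independent. So the expected number of violations is at most $Nm^3(O(\delta)Nm+e^{-N})$, which tends to zero.

#### A.5.2 Motion of a Single Component

Assume (E1)–(E3), and fix $r$. Let $I$ be its exceptional codeword from (E2), or any codeword if it has none. For large $N$, every mobile pair satisfies the inequality in (E2), so $r$ is not mobile with any other codeword.

We follow component $r$ until time $H$, while $S\subset\mathcal C$ shrinks according to an arbitrary schedule. Its *box* is the set where $|x_{n,i}|\le|g_{r,n,i}|+2\eta$ for all $n,i$.

In the box, codewords other than $I$ contribute at most $F=me^{-c_0N}V/\eta$ to the speed of any coordinate. Note that $FH=e^{-c_0N+o(N)}$. Thus outer coordinates move by at most $FH$. So do all coordinates, once $I$ has left $S$.

Suppose first that $(r,I)$ is not mobile. As long as no coordinate has moved by $1/N$, the codeword $I$ contributes speed at most $NQ^{1/N}_{r,I}<1/(2NH)$. Hence no coordinate moves that far before time $H$. The same argument for the single entry flow shows that any pair with clock at most $T_*$ is mobile.

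Now suppose that $(r,I)$ is mobile. Order modes and arrange signs as in Lemma 1. In the box, the contribution of $I$ cancels from $\frac d{dt}(a_n^2-b^2)$, so
$$a_n^2=u_n^2-u_1^2+b^2+O(BFH).$$
Every factor of $G$ is at least one. Thus (E3) and mobility give
$$u_n^2-u_1^2\ge e^{-c_0N/5}/N^2\quad(n\ge2),\qquad \Phi(b)\ge\prod_{n\ge2}(u_n-u_1)\ge e^{-c_0N/10-o(N)}V.$$
Consequently, while $I\in S$ and the component is in its box,
$$\dot b=\big(1+O(e^{-c_0N/2})\big)\Phi(b). \tag{8}$$

We say that the component *launches* when $b$ reaches $b_1=(u_1^2+\eta^2)^{1/2}$ with $I\in S$. Before then $|a_n|\le u_n+\eta+o(1)$, so it stays in its box. If $I$ is removed before launch, the component stays in its box until time $H$. Otherwise, (8) shows that the launch time, when at most $H$, is $(1+O(e^{-c_0N/2}))T'$, where $T'=\int_{b(0)}^{b_1}db/\Phi(b)$.

Put $b_0=(u_1^2+\eta^2/2)^{1/2}$. Then
$$T'\ge\frac{b_0-u_1}{\Phi(b_0)}\ge\frac{\eta^2}{4B\,\Phi(b_0)}.$$
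By (E1), at least half of the $u_n^2$ are at most $2K_1$. So for a constant $c_1>0$,
$$\frac{\Phi(b_1)}{\Phi(b_0)}=\prod_{n\ge2}\Big(\frac{u_n^2+\eta^2}{u_n^2+\eta^2/2}\Big)^{1/2}\ge e^{c_1N}.$$

At launch, the inner coordinates are at most $B$, and their product satisfies $P\ge\eta\Phi(b_1)/2\ge e^{-c_0N/10-o(N)}V$. By (E2), the quantity $\Delta$ in Lemma 2 is at most $me^{-c_0N}V/P$, which is exponentially small. Therefore, if $S$ does not change in the meantime, the component blows up along $I$ within a further time
$$2B^2/P\le e^{-c_1N/2}T'.$$
Applied to the single entry flow, the same bound gives $T'\le T_{r,I}\le(1+e^{-c_1N/2})T'$.

Take $\gamma=\min\{c_0,c_1\}/4$ in (E4). We have shown that both the launch time and the blow-up time equal $(1+o(\delta))T_{r,I}$, uniformly over mobile pairs.

#### A.5.3 The Race Is Clean

For each $I\in\mathcal C$, let $r(I)$ minimize $T_{r,I}$, and call the minimum $T_I$. By (E1), $T_I\le T_*$. So $(r(I),I)$ is mobile, and (E2) shows that the $r(I)$ are distinct. By (E4), the times $T_I$ are separated from one another by factors exceeding $1+\delta$. Also, $T_{r,I}>(1+\delta)T_I$ for every $r\ne r(I)$.

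Proceed through the codewords in increasing order of $T_I$. Component $r(I)$ launches and blows up along $I$ in a window $(1+o(\delta))T_I$. These windows are disjoint and precede $H$, so $S$ does not change during any of them. The codeword $I$ is removed before another component can launch towards it. All components that have not launched remain in their boxes. Hence every stage is clean. ∎

### A.6 Proofs of Theorems 2, 3 and 4

The exponents $\nu(I)$ in (1) are distinct positive integers. For small $\epsilon$ we therefore have $\mu_I=y_I$ on $\mathcal C$, and consecutive weights have ratio at most $\epsilon$.

Fix $N,d,R$ and $Z$. There are finitely many sets $\Omega$. By Proposition 1 and Theorem 1, we can choose one $\epsilon$ such that memorization has probability at least $1-p/2$ for every $\Omega$ that gives a separated problem with $|\mathcal C|\le R$. We use this $\epsilon$ in the proofs of Theorems 2 and 3. A separated problem always has $|\mathcal C|\le d^{N-1}$.

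**Theorem 2(i).** Let $Z$ be the even weight code, so that (1) has rank at most two. Take a parity check matrix with $\lceil\log_2(N+1)\rceil$ rows and $N$ distinct non-zero columns. Let $\mathcal C_0$ be the intersection of its kernel with $Z$. This code has distance at least three and size at least $2^N/(4N)$.

Choose $S\subset\mathcal C_0$ satisfying the conclusion of Lemma 3 with $q=1/2$. Observe $S$ and all odd words. Neighbors of even words are odd, so the problem is separated with $h=0$. Under memorization, $\mathcal W_\infty(\alpha)\to\sum_{I\in S}y_I\mathcal E_I$, and Lemma 3 gives the rank bound.

**Theorem 2(ii).** Let $H_2$ be the binary entropy. Choose $\beta\in(0,1/6)$ with $H_2(3\beta)\le\gamma/2$, and put $h=\lfloor\beta N\rfloor$. By the Gilbert–Varshamov bound, for large $N$ there is a linear code $Z$ of distance at least $2h+3$ with $2^N/|Z|\le2^{\gamma N/2}$. This bounds the rank of (1).

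Take any $q\le1/2$ with $q^\beta<1/4$. The probability that some index has more than $h$ hidden neighbors is at most $4^Nq^{h+1}$, which tends to zero. Outside this event the problem is separated.

Apply Lemma 3 with $\mathcal C_0=Z$ and $S=Z\cap\Omega$. Since $|Z|\ge2^{(1-\gamma/2)N}$, its rank bound exceeds $2^{(1-\gamma)N}$ for large $N$, and its failure probability tends to zero.

**Theorem 2(iii).** Let $Z=\{I:\sum_ni_n=0\}$ over $\mathbb F_d$, so that (1) has rank at most $d$. For distinct $\lambda_1,\dots,\lambda_N\in\mathbb F_d$, the subcode $\mathcal C_0=\{I\in Z:\sum_n\lambda_ni_n=0\}$ has distance at least three and size $d^{N-2}$.

Choose $S\subset\mathcal C_0$ by Lemma 3 with $q=1/2$, and hide exactly $Z\setminus S$. Neighbors of elements of $Z$ lie outside $Z$, so the problem is separated with $h=0$. We conclude as in (i). ∎

**Theorem 3.** The Hamming code $Z$ of length $N$ has distance three and size $2^N/(N+1)$. Thus (1) has rank at most $N+1$. With all entries observed, the problem is separated with $h=0$ and $\mathcal C=Z$. Memorization uses exactly $|Z|$ components. ∎

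**Theorem 4.** By the Gilbert–Varshamov bound, for large $N$ there is a binary code of length $\lfloor N/2\rfloor$ and relative distance at least $1/3$, with at least $2^{N/30}$ words. For $c'\le1/30$, take $m=\lceil2^{c'N}\rceil$ of its words $u$. Let $\mathcal C$ consist of the words $(u,u)$, with a zero appended if $N$ is odd. These have even weight, and are at distance at least $N/4$ from each other. Observe $\mathcal C$ and all odd words. The problem is separated with $h=0$, and all weights are equal.

We claim that for some $c'>0$, the race is clean with probability at least $1-p$, for all large $N$ and all widths in the stated range. Otherwise there would be failing examples with $N\to\infty$ and $c'\to0$. Their codes have size $e^{o(N)}$, contradicting Proposition 2.

Theorem 1 now gives memorization, with $\mathcal W_0=\sum_{I\in\mathcal C}\mathcal E_I$. Every unobserved word is even, so its label is one.

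Arrange $\mathcal W_0$ as a matrix whose rows correspond to the first $\lfloor N/2\rfloor$ modes. Its $m$ ones lie in distinct rows and distinct columns, so it has $m$ singular values equal to one. A tensor of rank $k$ gives a matrix of rank at most $k$. By the Eckart–Young theorem, its squared distance from $\mathcal W_0$ is at least $m-k$. Since $\|\mathcal W_0\|^2=m$, both rank claims follow. ∎
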